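# A One-Projection Proof of the Representer Theorem for Multicategory Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Multicategory Support Vector Machine (MSVM) of Lee, Lin and Wahba fits $k$ functions that sum to zero everywhere. Their representer theorem says that it is equivalent to fit finite kernel expansions that sum to zero at the training points only. The original proof uses a projection to obtain the expansions, and then a centering argument with the Gram matrix to recover the constraint. We show that the second stage disappears if one projects onto the span of *differences* of kernel functions. The resulting proof takes a few lines and uses only the reproducing property and the Pythagorean theorem. It requires no condition on the kernel, the training points or the misclassification costs, and it applies to penalties for which centering fails. A short proof that the MSVM loss targets the Bayes rule is also included.

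Key words: representer theorem, sum-to-zero constraint, reproducing kernel Hilbert space, orthogonal projection, Fisher consistency

## 1 INTRODUCTION

Lee, Lin and Wahba (2003), abbreviated LLW below, extended the Support Vector Machine to $k$ classes by fitting one function per class under a sum-to-zero constraint. Their problem has infinitely many unknowns, and one constraint for every point of the input space. Their Theorem 1 makes it computable by two reductions: each function may be taken to be an intercept plus a kernel expansion over the $n$ training points, and the constraint may be imposed at those points alone. This paper gives a simpler proof of that theorem.

The first reduction goes back to Kimeldorf and Wahba (1971). Its standard proof projects onto the span of the functions $K(\mathbf x_i,\cdot)$; see Schölkopf, Herbrich and Smola (2001) and Argyriou, Micchelli and Pontil (2009). The second reduction is complicated by the intercepts, since a kernel expansion can cancel a constant on the training points without cancelling it elsewhere. LLW exclude this at the optimum by centering the coefficients across classes.

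Several later treatments build the constraint into the parametrization. Zhang and Jordan (2006) use centered coefficients as a sufficient condition for it. Mroueh, Poggio, Rosasco and Slotine (2012) use simplex coding and invoke a vector valued representer theorem. Such parametrizations produce only functions that already sum to zero everywhere, so they do not by themselves show that the constraint can be relaxed. The argument of LLW is the simplest earlier proof of the full statement known to us.

Our proof changes the subspace in the standard argument. We project onto the span of the differences $K(\mathbf x_i,\cdot)-K(\mathbf x_1,\cdot)$, and let the intercept absorb the discarded part, which is constant on the training points. The subspace itself is classical. It expresses the side condition of spline theory that the kernel coefficients add to zero over the observations (Wahba 1990), which LLW also obtain from their dual problem. Related treatments of the intercept use seminorms (De Vito, Rosasco, Caponnetto, Piana and Verri 2004) and centered kernels (Wang, Guo and Wu 2023). The contribution here is the observation that this one projection performs both reductions.

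Section 2 fixes the notation for costs and the Bayes rule. Section 3 reviews the MSVM and its population target. Section 4 contains the representer theorem, a comparison of the two proofs, and an extension. Section 5 concludes, and all proofs are in Appendix A.

## 2 MISCLASSIFICATION COSTS AND THE BAYES RULE

Let $k\ge2$ and $n\ge1$. The training data are $(\mathbf x_i,y_i)\in R^d\times\{1,\dots,k\}$ for $i=1,\dots,n$. Let $(X,Y)$ be a draw from the sampled population, and write $p_\ell(\mathbf x)=P(Y=\ell\mid X=\mathbf x)$. Assigning class $j$ to a member of class $\ell$ costs $l_{\ell j}\ge0$, with $l_{\ell\ell}=0$. The expected cost of choosing $j$ at $\mathbf x$ is
$$W_j(\mathbf x)=\sum_{\ell=1}^k l_{\ell j}\,p_\ell(\mathbf x).$$
A Bayes rule chooses a class minimizing $W_j(\mathbf x)$. We denote the smallest such class by $m(\mathbf x)$.

In the standard case of LLW, $l_{\ell j}=1$ for $\ell\ne j$, so $W_j=1-p_j$ and $m(\mathbf x)$ is a most probable class. In their nonstandard case, $l_{\ell j}=(\pi_\ell/\pi^s_\ell)C_{\ell j}$, where $C$ is the cost matrix and $\pi_\ell,\pi_\ell^s$ are the proportions of class $\ell$ in the target and sampled populations. Everything below covers both cases.

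## 3 MULTICATEGORY SUPPORT VECTOR MACHINES

Let $H_K$ be a reproducing kernel Hilbert space of real functions on $R^d$, so that $\langle h,K(\mathbf x,\cdot)\rangle=h(\mathbf x)$ for $h\in H_K$. A *candidate* is a tuple $\mathbf f=(f_1,\dots,f_k)$ with $f_j=b_j+h_j$, where $b_j\in R$ and $h_j\in H_K$. We regard the pairs $(b_j,h_j)$ as the variables, a distinction that matters only when $H_K$ contains the constants. For $\lambda>0$, the MSVM minimizes
$$I_\lambda(\mathbf f)=\frac1n\sum_{i=1}^n\sum_{j=1}^k l_{y_ij}\Big(f_j(\mathbf x_i)+\frac1{k-1}\Big)_++\frac\lambda2\sum_{j=1}^k\|h_j\|^2 \tag{1}$$
subject to $\sum_jf_j\equiv0$, where $(t)_+=\max(t,0)$. It then predicts a class with the largest $f_j(\mathbf x)$. Formula (1) is the objective (7) of LLW written in coordinates.

The population counterpart of the first term is
$$\mathcal R(\mathbf f)=E\sum_{j=1}^k l_{Yj}\Big(f_j(X)+\frac1{k-1}\Big)_+ .$$
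Let $\mathbf v_j\in R^k$ be the code of class $j$, whose $j$th entry is $1$ and whose other entries are $-1/(k-1)$. The following combines Lemmas 1 and 3 of LLW, with conditions for uniqueness made explicit.

**Lemma 1.** *Among measurable $\mathbf f:R^d\to R^k$ with $\sum_jf_j\equiv0$, the function $\mathbf x\mapsto\mathbf v_{m(\mathbf x)}$ minimizes $\mathcal R$. For every minimizer $\mathbf f$, the following hold at almost every $\mathbf x$ under the law of $X$.*

*(a) Every class maximizing $f_j(\mathbf x)$ minimizes $W_j(\mathbf x)$.*

*(b) If $\min_jW_j(\mathbf x)$ is positive and attained by only one class, then $\mathbf f(\mathbf x)=\mathbf v_{m(\mathbf x)}$.*

Neither condition in (b) can be dropped. Under a tie, the code of each tied class is optimal. If $\min_jW_j(\mathbf x)=0$, then $2\mathbf v_{m(\mathbf x)}$ is also optimal.

LLW prove their lemmas by first modifying $\mathbf f$ so that no coordinate is below $-1/(k-1)$, and then eliminating a coordinate. Duchi, Khosravi and Ruan (2018) treat the cost-weighted loss through optimality conditions. See also Zhang (2004), Liu (2007) and Tewari and Bartlett (2007). The proof in Appendix A is a chain of two inequalities. It may well be folklore, and we claim no priority for it. Section 4 does not depend on the lemma.

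## 4 THE REPRESENTER THEOREM

### 4.1 Equivalence of the Two Problems

Let $\mathcal A$ be the set of candidates with $\sum_jf_j(\mathbf x)=0$ for all $\mathbf x$. Let $\mathcal B$ be the set of candidates with
$$h_j=\sum_{i=1}^nc_{ij}K(\mathbf x_i,\cdot)\quad(j=1,\dots,k),\qquad \sum_{j=1}^kf_j(\mathbf x_i)=0\quad(i=1,\dots,n) \tag{2}$$
for some real $c_{ij}$. In general neither set contains the other.

**Theorem 1** (LLW, Theorem 1)**.** *Minimizing $I_\lambda$ over $\mathcal A$ is equivalent to minimizing it over $\mathcal B$: the two problems have the same infimum and the same set of minimizers.*

The proof projects each $h_j$ onto
$$V=\operatorname{span}\{K(\mathbf x_i,\cdot)-K(\mathbf x_1,\cdot):i=1,\dots,n\}, \tag{3}$$
whose orthogonal complement consists of the functions that are constant on the training points. This fact is used twice. The discarded parts are constant on the training points, so the intercepts can replace them. The sum of the retained parts is also constant there, so it is orthogonal to itself and vanishes everywhere.

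Repeated training points, a singular Gram matrix, and constant functions in $H_K$ are all allowed and need no separate treatment.

### 4.2 Comparison with the Centering Argument

The proof in LLW has four steps.

1. Eliminate $f_k$ and project onto the span of the $K(\mathbf x_i,\cdot)$.
2. Given a member of $\mathcal B$, build a second competitor by subtracting the class averages from $b_j$ and $c_{ij}$.
3. Expand its penalty using the Gram matrix $G$. The equality case gives $G\bar{\mathbf c}=0$ at a minimizer, where $\bar{\mathbf c}$ is the average coefficient vector.
4. Identify $\bar{\mathbf c}^{\,t}G\bar{\mathbf c}$ as a squared norm in $H_K$, to pass from the training points to all $\mathbf x$.

Coordinate-free notation shortens these steps, but both ingredients remain: a projection within each class, and an averaging across classes that must be shown to lower the penalty. Our proof keeps only a projection within each class. Steps 2–4 are replaced by $V\cap V^\perp=\{0\}$.

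A small example shows that the new argument is not centering in disguise. Take $n=1$, $k=2$ and the Gaussian kernel, and let $\rho=K(\mathbf x_1,\cdot)$, so that $\rho(\mathbf x_1)=\|\rho\|=1$. The candidate $\mathbf f=(0,\rho-1)$ lies in $\mathcal B$ but not in $\mathcal A$. Centering changes $(h_1,h_2)$ from $(0,\rho)$ to $(-\rho/2,\rho/2)$. This lowers the penalty in (1), but it raises the weighted penalty $7\|h_1\|^2+\|h_2\|^2$ from $1$ to $2$. Our construction replaces $\mathbf f$ by $(0,0)$, and in general it never increases any individual $\|h_j\|$.

### 4.3 Other Penalties and Constraints

Because the classes are never averaged, the same proof gives more.

**Corollary 1.** *Theorem 1 remains true after any or all of the following changes.*

*(a) The data fit term is any real valued function of $\mathbf f(\mathbf x_1),\dots,\mathbf f(\mathbf x_n)$.*

*(b) The penalty is any real valued function of $\|h_1\|,\dots,\|h_k\|$ that is strictly increasing in each argument.*

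*(c) In both $\mathcal A$ and $\mathcal B$, the equation $\sum_jf_j=0$ is replaced by a family of equations $\sum_ja_jf_j=a_0$ with constant coefficients.*

## 5 CONCLUDING REMARKS

The finite expansion of the MSVM solution and the reduction of its constraint to the training points have a common source. Once the unpenalized intercepts have absorbed all they can, any affine relation that holds among the fitted functions on the training points holds everywhere. Convexity of the loss and symmetry of the penalty play no part. The argument does use a common kernel for all classes, as does the theorem of LLW.

## APPENDIX A: PROOFS

**Proof of Lemma 1.** Fix $\mathbf x$ and omit it from the notation. Put $u_j=f_j+1/(k-1)$, so that $\sum_ju_j=k/(k-1)$. The conditional expectation of the loss given $X=\mathbf x$ is
$$\sum_jW_j(u_j)_+\;\ge\;W_m\sum_j(u_j)_+\;\ge\;\frac k{k-1}W_m. \tag{4}$$
Both inequalities are equalities at $\mathbf f=\mathbf v_m$. Since $m$ is measurable and $W_m$ is bounded, $\mathbf v_{m(\cdot)}$ minimizes $\mathcal R$, and every minimizer gives equality throughout (4) almost surely.

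Equality on the left forces $u_j\le0$ whenever $W_j>W_m$. The largest $u_j$ is positive, so (a) follows. If $W_m>0$, equality on the right forces $u_j\ge0$ for all $j$. Under the conditions of (b), therefore, $u_j=0$ for all $j\ne m$, which means $\mathbf f=\mathbf v_m$. □

**Proof of Theorem 1.** The space $V$ in (3) is finite dimensional, so $H_K=V\oplus V^\perp$. Since $\langle h,K(\mathbf x_i,\cdot)-K(\mathbf x_1,\cdot)\rangle=h(\mathbf x_i)-h(\mathbf x_1)$,
$$V^\perp=\{h\in H_K:h(\mathbf x_1)=\dots=h(\mathbf x_n)\}. \tag{5}$$
Given $\mathbf f\in\mathcal A\cup\mathcal B$, write $h_j=h_j^*+\rho_j$ with $h_j^*\in V$ and $\rho_j\in V^\perp$. Set $b_j^*=b_j+\rho_j(\mathbf x_1)$ and $f_j^*=b_j^*+h_j^*$. By (5), $\mathbf f^*$ and $\mathbf f$ agree at the training points, so the Pythagorean theorem gives
$$I_\lambda(\mathbf f)=I_\lambda(\mathbf f^*)+\frac\lambda2\sum_j\|\rho_j\|^2. \tag{6}$$

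The function $\sum_jf_j^*$ vanishes at the training points, so $\sum_jh_j^*$ is constant on them. By (5), $\sum_jh_j^*\in V\cap V^\perp=\{0\}$. Hence $\sum_jf_j^*$ is a constant function, and it is zero because it vanishes at $\mathbf x_1$. Each $h_j^*\in V$ has the form in (2), so $\mathbf f^*\in\mathcal A\cap\mathcal B$.

By (6), either $\mathbf f=\mathbf f^*$ or $I_\lambda(\mathbf f^*)<I_\lambda(\mathbf f)$. Thus the problems over $\mathcal A$ and over $\mathcal B$ each have the same infimum and the same minimizers as the problem over $\mathcal A\cap\mathcal B$. □

**Proof of Corollary 1.** Construct $\mathbf f^*$ as above. The data fit term is unchanged, and $\|h_j^*\|\le\|h_j\|$ with equality only if $\rho_j=0$. So the objective strictly decreases unless $\mathbf f^*=\mathbf f$. For each constraint, $\sum_ja_jh_j^*$ lies in $V$ and is constant on the training points, so it is zero. Then $\sum_ja_jf_j^*$ is a constant function, equal to its value $a_0$ at $\mathbf x_1$. Hence $\mathbf f^*\in\mathcal A\cap\mathcal B$, and the conclusion follows as before. □
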